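# Uniform Noise from Random Initialization: A Sharp Law for Self-Supervised Learning under Instance-Dependent Label Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Annotation errors usually depend on the instance, and a flexible classifier learns them along with the classes. Self-supervised learning (SSL) has been observed to spread such errors evenly over each class in representation space. The existing proof covers one example, in which the noise is independent of the retained feature. We determine when the effect occurs for *arbitrary* noise. For a linear SSL encoder of width $k$, trained by gradient flow from a Gaussian initialization, the worst-case mean-square deviation from class-conditional noise has order $\min\{1,k/r_t\}$ at every time $t$, where $r_t$ is an explicit effective rank. The upper and lower bounds match up to absolute constants for all log-concave classes. The upper bound rests on a new theorem about noiseless random projections, which needs neither a density nor convexity and allows $k$ to be proportional to the dimension. For well-separated, high-dimensional classes, we deduce that at a suitable training time every classifier that predicts the noisy labels near-optimally from the representation also predicts the true labels accurately.

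## 1 Introduction

Labels collected from crowds or from the web contain systematic mistakes. When the probability of a mistake depends only on the true class, one transition matrix describes the noise and the loss can be corrected (Natarajan et al., 2013; Patrini et al., 2017). When it depends on the instance, even the best predictor of the observed labels can be wrong on a large part of the data. In practice, training on frozen self-supervised learning (SSL) representations helps greatly (Ghosh & Lan, 2021).

Xu et al. (2025) proposed an explanation with two parts: SSL makes the noise **uniform** within each true class, and it makes the classes **compact**. They supported this with extensive experiments. Their proof of uniformity concerns data with two independent features, where the noise depends on one feature and SSL keeps the other. It leaves open what happens when features are dependent, or when the noise is a complicated function of all of them.

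In this paper, we answer this question for the linear SSL objective of that example, with no restriction on how the noise depends on the instance. The answer involves a different mechanism. At every finite time, the trained encoder is equivalent to a random projection of reweighted data. We prove that such a projection reveals very little about any fixed property of an instance within its class. It therefore turns even deterministic mistakes into nearly random ones. Training gives up some of this uniformity in exchange for class separation.

Our contributions are as follows:

- We find the worst-case non-uniformity of the noise along the entire training trajectory, up to constant factors (Theorem 3.3).
- We prove a general, sharp bound on what a noiseless Gaussian projection reveals about a bounded function (Theorem 4.2). It also applies to nonlinear features (Corollary 5.1).
- We show that SSL achieves uniform noise and compact clusters simultaneously, so that any accurate predictor of the noisy labels is robust. For classes with scalar covariance, no linear encoder achieves a better trade-off, up to constants (Theorem 6.1).

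## 2 Related Work

**Learning with Noisy Labels.** Loss correction handles class-conditional noise (Natarajan et al., 2013; Patrini et al., 2017). Extensions to instance-dependent noise impose structure on the transition matrix, for example a decomposition into parts (Xia et al., 2020).

**Self-supervised Learning.** The objective we study is the linear spectral objective of Liu et al. (2021), following HaoChen et al. (2021). Its gradient flow is a continuous power iteration. This fact is classical (Yan et al., 1994), and related solutions have been used to study SSL dynamics (Simon et al., 2023).

**Noisy Labels with SSL.** Cheng et al. (2021) assume Gaussian representations. Xue et al. (2022) treat Gaussian label perturbations and random flips with subclass-dependent rates, assuming nearly constant augmentation weights within each subclass. The uniform-noise hypothesis is due to Xu et al. (2025).

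**Random Projections.** Typical low-dimensional projections are nearly Gaussian (Diaconis & Freedman, 1984). Results of this type allow $k$ to be of order $\log d/\log\log d$ in general (Meckes, 2012; Reeves, 2017), and a power of $d$ under log-concavity (Klartag, 2007). The closest result to ours is that of Klartag & Ordentlich (2024), who use the Poincaré constant to bound the information surviving *additive Gaussian noise*. Our proof reduces to their inequality. It also borrows the two-replica computation of Reeves (2017) and the row-by-row posterior analysis of Reeves & Pfister (2019). Interpolation between linear measurements and a Gaussian channel was used for product priors by Barbier et al. (2020).

Our result differs from these in allowing arbitrary noise functions, dependent coordinates, exact projections and widths proportional to the dimension, all at once.

## 3 Analysis of SSL Representations with Arbitrary Label Noise

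We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $c,C$ for positive absolute constants that may change between occurrences.

Fix a true class, and let $X\in\mathbb R^d$ be an instance from it, with covariance $\Sigma$. A *noise function* is any measurable map $\eta$ from $\mathbb R^d$ to probability vectors on a finite set of at least two labels. The vector $\eta(x)$ is the law of the observed label of $x$. We require only that $\eta$ is chosen independently of the random seed of the encoder.

**Definition 3.1** (Non-uniformity). *For a random matrix $W\in\mathbb R^{k\times d}$ independent of $X$, let*
$$\mathcal U(W)=\sup_\eta\ \mathbb E\,\big|\,\mathbb E[\eta(X)\mid W,WX]-\mathbb E\eta(X)\big|^2\ \in[0,1].$$

The conditional expectation is the noise seen on the representation. Thus a small $\mathcal U(W)$ means that every noise function becomes nearly constant over the class.

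**Definition 3.2** (Regular class). *A random vector $X$ satisfies a Poincaré inequality with constant $C_P$ if $\operatorname{Var}f(X)\le C_P\,\mathbb E|\nabla f(X)|^2$ for all smooth $f$. For $\psi,\Lambda\ge1$, a class is $(\psi,\Lambda)$-regular if $\Sigma$ is invertible and $\xi=\Sigma^{-1/2}(X-\mathbb EX)$ has two properties:*

1. *It satisfies a Poincaré inequality with constant $\psi^2$.*
2. *For every $m$, its orthogonal projection onto any $m$-dimensional subspace has density at most $\Lambda^m$.*

Every log-concave density is regular with absolute constants. The first property is the Kannan–Lovász–Simonovits theorem, as stated in Bizeul et al. (2026, Theorem 1.1). The second follows from the slicing theorem (Klartag & Lehec, 2024) and Fradelizi (1997), which together bound every isotropic log-concave density on $\mathbb R^m$ by $C^m$.

We train $W$ by gradient flow on
$$\mathcal L(W)=-\operatorname{Tr}(WMW^\top)+\tfrac12\|W^\top W\|_F^2, \tag{1}$$
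starting from i.i.d. centered Gaussian entries of any positive variance. Here $M$ is any fixed symmetric matrix, such as the second moment of positive pairs on an independent unlabeled sample. Additive independent augmentations give $M=\hat{\mathbb E}[xx^\top]$, which is Eq. (1) of Xu et al. (2025). Let $W_t$ be the encoder at time $t$, and put
$$\Sigma_t=e^{2tM}\Sigma\, e^{2tM},\qquad r_t=\operatorname{Tr}\Sigma_t/\|\Sigma_t\|.$$

**Theorem 3.3.** *For every $(\psi,\Lambda)$-regular class and all $M$, $k\ge1$ and $t\ge0$,*
$$\frac{c}{\psi^2}\min\Big\{1,\frac{k}{r_t}\Big\}\ \le\ \mathcal U(W_t)\ \le\ C\psi^2\log(2\Lambda)\min\Big\{1,\frac k{r_t}\Big\}.$$
*In particular, $\mathcal U(W_t)\asymp\min\{1,k/r_t\}$ with absolute constants for every log-concave class.*

**Remark** SSL makes all noise nearly uniform exactly when $k\ll r_t$. This includes noise that depends on the discriminative feature. If the top eigenvalue of $M$ is simple, then $r_t\to1$, so worst-case uniformity is lost as training converges. The particular noise in the example of Xu et al. stays uniform in the limit because it is independent of the retained feature.

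## 4 Why the Noise Becomes Uniform

We begin with the standard description of the flow.

**Proposition 4.1.** *For every $t\ge0$, $W_t=R_tW_0e^{2tM}$ for some invertible $k\times k$ matrix $R_t$.*

Given the weights, $W_tX$ therefore carries the same information as a Gaussian projection of $e^{2tM}X$. The next theorem is the core of the paper.

**Theorem 4.2.** *There are absolute constants $c_*,C>0$ with the following property. Let $X$ be any random vector satisfying a Poincaré inequality with constant $C_P$. Let $v=\mathbb E|X-\mathbb EX|^2>0$, let $X'$ be an independent copy of $X$, and assume*
$$\mathbb E\Big(\frac{v}{|X-X'|^2}\Big)^k\le \exp(c_*v/C_P). \tag{2}$$
*If $A$ is an independent standard Gaussian $k\times d$ matrix, then every measurable vector-valued $\eta$ with $|\eta|\le1$ satisfies*
$$\mathbb E\,\big|\,\mathbb E[\eta(X)\mid A,AX]-\mathbb E\eta(X)\big|^2\le C\,\frac{k\,C_P}{v}.$$

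**Remark** The Poincaré inequality says that the class has no separated subclusters. Condition (2) is an energy condition of the kind used in projection theorems (Kaufman, 1968). It permits distributions supported on lower-dimensional manifolds, and the energy does not enter the conclusion.

The difficulty is that $AX$ is observed exactly and $\eta$ can oscillate at any scale. We show that one more row of $A$ reveals little beyond a linear tilt of the current posterior. A small increase in the signal-to-noise ratio of a Gaussian channel reveals as much. We can therefore exchange the rows for that channel one at a time. The error of an exchange involves the posterior covariance of $X$. We absorb it by tracking $\eta(X)$ and $X$ together.

## 5 Generalization to Other Encoders

Theorem 4.2 extends to a nonlinear backbone with a linear head trained by any loss, provided the weights of the head are perturbed once.

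**Corollary 5.1.** *Let $X$ be log-concave with identity covariance. Let $\Phi$ satisfy $|x-x'|/D\le|\Phi(x)-\Phi(x')|\le|x-x'|$, and put $v=\operatorname{Tr}\operatorname{Cov}\Phi(X)$. Fix a matrix $W_*$ with $k$ rows and $\sigma>0$. For a standard Gaussian matrix $A$, the non-uniformity of the representation $(W_*+\sigma A)\Phi(X)$ is at most*
$$C\log(2D)\,\frac{k+\|W_*\|^2/\sigma^2}{v}.$$

Next, we show that randomness is necessary for linear encoders. Let $\Pi$ be the orthogonal projection onto the row space of $W\Sigma^{1/2}$.

**Theorem 5.2.** *For a $(\psi,\Lambda)$-regular class and any random $W$,*
$$\mathcal U(W)\ge\|\mathbb E\Pi\|/(10\psi^2).$$
*If $\xi$ has a density $e^{-H}$ with $H$ smooth on $\mathbb R^d$ and $\|\nabla^2H\|\le\beta$, then also $\mathcal U(W)\le(1+2\beta\psi^2)\|\mathbb E\Pi\|$.*

**Remark** A procedure that makes all noise uniform cannot retain any direction consistently across seeds. For smooth classes, this condition is also sufficient.

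For general log-concave classes it is not sufficient, so Theorem 4.2 needs more than the value of $\mathbb E\Pi$. To see this, let $X=GU$, where $G\sim\mathrm{Gamma}(d+1,1)$ and $U$ is independent and uniform on $[-1,1]^d$. The density of $X$ is proportional to $e^{-\|x\|_\infty}$, and its covariance is scalar. Flip the label when $G>d+1$, and let $W$ keep $k$ random coordinates, with $\sqrt d\ll k\ll d$. Then $\|\mathbb E\Pi\|=k/d\to0$. However, $\|WX\|_\infty=G-O_P(d/k)$, while $(G-d-1)/\sqrt d$ is asymptotically standard normal. The representation therefore identifies the flipped labels with probability tending to one.

## 6 Uniform Noise Together with Compact Clusters

Uniformity is useful only if the classes remain distinguishable. Consider two equally likely $(\psi,\Lambda)$-regular classes $y=\pm1$, with means $\pm\mu\ne0$ and common covariance $\Sigma$. We measure separation before and after encoding by
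$$\gamma=\frac{|\mu|^2}{\|\Sigma\|},\qquad J(W)=\max_u\frac{\langle u,W\mu\rangle^2}{u^\top W\Sigma W^\top u},$$
with $0/0=0$. Assume $\|M-\mu\mu^\top\|\le|\mu|^2/4$. This holds for the population matrix $M=\mu\mu^\top+\Sigma$ when $\gamma\ge4$.

**Theorem 6.1.** *Let $k\ge3$ and $k/r_0\le\theta\le1$. There is a time $t$ with $r_t=k/\theta$. At this time the following hold, with $C'$ depending only on $\psi$ and $\Lambda$.*

*(i) In both classes $\mathcal U(W_t)\le C'\theta$, and $\mathbb E[1/J(W_t)]\le 8/(\theta\gamma)$.*

*(ii) Take any instance-dependent noise whose average flip rate in each class is at most $\rho<1/2$. Let $h$ be any classifier on the representation, and let $\Delta$ be its expected excess 0–1 risk on the noisy labels, relative to the best such classifier. Then*
$$\Pr[h\ne y]\le\frac{2\Delta}{1-2\rho}+\frac{C'}{(1-2\rho)^2}\Big(\theta+\frac1{\theta\gamma}\Big).$$

*Conversely, every random linear encoder satisfies $\mathbb EJ(W)\le10\psi^2\,\mathcal U(W)\,\mu^\top\Sigma^{-1}\mu$.*

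**Remark** If $\gamma\ge4$ and $r_0\ge k\sqrt\gamma$, take $\theta=\gamma^{-1/2}$. Every consistent learner of the noisy labels then has limiting clean error $O(\gamma^{-1/2})$, without any noise correction. On raw inputs with disjoint classes and deterministic flips at rate $\rho$, the same learner has limiting clean error $\rho$. For scalar $\Sigma$, the converse shows that the trade-off in (i) is optimal up to constants.

## 7 Conclusion

We have determined, up to constants, how uniform linear SSL makes arbitrary instance-dependent label noise. Uniformity comes from random initialization and compression, and training supplies class separation at small width. The results concern population quantities, and the constants are not optimized. Deep encoders are covered only through Corollary 5.1. Whether their unmodified training obeys a similar law remains open.

## A Proof for Theorem 4.2

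### A.1 Notation and three standard facts

Translate and rescale so that $\mathbb EX=0$ and $\mathbb E|X|^2=1$. The law $P$ of $X$ then has Poincaré constant $\kappa=C_P/v$. In particular, $\operatorname{Var}|X|^2\le4\kappa$. By mollification, every $L$-Lipschitz function has variance at most $\kappa L^2$. Set
$$\varepsilon=10^{-3},\qquad c_0=(\varepsilon/10)^4,\qquad c_*=c_0/4,\qquad S_0=\{x:\big||x|^2-1\big|\le\varepsilon\}.$$
Call a pair $(x,x')$ *close* if $\langle x,x'\rangle>\varepsilon$.

For an observation $O$, write
$$\mathcal V(F;O)=\mathbb E\big|\mathbb E[F(X)\mid O]-\mathbb EF(X)\big|^2.$$
We must prove $\mathcal V(\eta;A,AX)\le C\kappa k$. The left side is at most $1$, so we may assume $\kappa k\le c_1$, where $c_1\le c_0$ is an absolute constant chosen below.

Let $V_s=sX+B_s$, where $B$ is an independent standard Brownian motion. Let $\varphi_\lambda$ be the density of $\mathcal N(0,\lambda^2)$, with $\varphi=\varphi_1$. The letters $Z,Z',Z_i$ denote independent standard normal variables.

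**Fact 1** (Klartag & Ordentlich, 2024). *For square-integrable $F$, $\mathcal V(F;V_s)\le\kappa s\,\mathbb E|F(X)|^2$.*

We include a short proof. For bounded, centered, scalar $F$, put $g(V_s)=\mathbb E[F\mid V_s]$ and $h(x)=\mathbb Eg(sx+B_s)$. Then $\nabla h(x)=\mathbb E[g(sx+B_s)B_s]$, so $\mathbb E|\nabla h|^2\le s\,\mathbb Eg^2$. Hence $\mathbb Eg^2=\mathbb E[Fh]\le(\mathbb EF^2\cdot\kappa s\,\mathbb Eg^2)^{1/2}$. Extend by $L^2$ continuity and sum over coordinates.

**Fact 2.** *If $X$ and $F$ are bounded and $(X,O)$ is independent of $B$, then $s\mapsto\mathcal V(F;O,V_s)$ is absolutely continuous, with derivative $\mathbb E\|\operatorname{Cov}(F,X\mid O,V_s)\|_F^2$.*

This is Itô's isometry for the filtering equation $d\,\mathbb E[F\mid O,V_s]=\operatorname{Cov}(F,X\mid O,V_s)\,d\tilde B_s$, where $\tilde B$ is the innovation Brownian motion. It is the basic identity of stochastic localization (Eldan, 2013).

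**Fact 3.** *Let $a\sim\mathcal N(0,I)$, $\tau>0$ and $u,u'\in\mathbb R^d$. Put*
$$\alpha=|u|^2+\tau^2,\quad \alpha'=|u'|^2+\tau^2,\quad R=\langle u,u'\rangle,\quad D^2=\alpha+\alpha'-2R,\quad \zeta^2=\frac{\alpha\alpha'-R^2}{D^2}.$$
*Then $D\ge|u-u'|$, $\zeta^2\le\alpha$, and for every $\omega\ge0$,*
$$\mathbb E_a\int\varphi_\tau(y-\langle a,u\rangle)\,\varphi_\tau(y-\langle a,u'\rangle)\,\omega(y)\,dy=\frac{\mathbb E\,\omega(\zeta Z)}{\sqrt{2\pi}\,D}.$$
*For $\omega=1/\varphi_\lambda$ with $\lambda>\zeta$, this equals $\lambda\big/\big(D\sqrt{1-\zeta^2/\lambda^2}\big)$.*

Indeed, the averaged product is the density at $(y,y)$ of the Gaussian pair $(\langle a,u\rangle+\tau Z,\langle a,u'\rangle+\tau Z')$. The difference of the pair has variance $D^2$. Given that the difference is zero, the first coordinate is $\mathcal N(0,\zeta^2)$.

### A.2 Removing points with many close neighbors

**Lemma A.1.** *There is $S\subset S_0$ with $P(S^c)\le20\kappa/\varepsilon^2\le1/2$ such that the close pairs in $S\times S$ have $P\otimes P$-measure at most $e^{-c_0/\kappa}$.*

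*Proof.* Let $\ell=c_0/\kappa\ge1$ and
$$H=\big\{x:\ P\{x'\in S_0:\langle x,x'\rangle>\varepsilon\}>e^{-\ell}\big\}.$$
Draw $N=\lceil e^\ell\rceil$ independent points from $P$ and keep those in $S_0$. Each $x\in H$ is close to a kept point with probability at least $1-1/e$. Hence there is a set $\mathcal C\subset S_0$ of at most $N$ points for which $f(x)=\max_{z\in\mathcal C\cup\{0\}}\langle z,x\rangle$ satisfies $P(f>\varepsilon)\ge P(H)/2$.

Let $\hat z\in\mathcal C\cup\{0\}$ maximize $\langle z,V_s\rangle$. By convexity of $f$, Fact 1 and the Gaussian maximal inequality,
$$\mathbb Ef(X)\le\mathbb Ef(V_s/s)=\mathbb E\langle\hat z,\mathbb E[X\mid V_s]\rangle+\frac{\mathbb E\langle\hat z,B_s\rangle}s\le\sqrt{2\kappa s}+2\sqrt{\frac{\log(N+1)}s}.$$
Since $\log(N+1)\le2\ell$, the choice $s=\sqrt{\ell/\kappa}$ gives $\mathbb Ef\le5c_0^{1/4}=\varepsilon/2$.

The function $f$ is $\sqrt2$-Lipschitz, so Chebyshev's inequality gives $P(H)\le16\kappa/\varepsilon^2$. It also gives $P(S_0^c)\le4\kappa/\varepsilon^2$. Take $S=S_0\setminus H$. □

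### A.3 The effect of one row

For a probability measure $\nu$, let
$$b(\nu)=\iint\frac{\mathbf 1\{(x,x')\text{ close}\}}{|x-x'|}\,d\nu(x)\,d\nu(x').$$

**Lemma A.2.** *Let $X\sim\nu$ with $\nu(S_0)=1$, and let $F(x)=(\eta(x),x)$. Let $Y=\langle a,X\rangle+\tau Z$, where $a\sim\mathcal N(0,I)$ is independent and $0<\tau^2\le\varepsilon$. Then, for an absolute constant $C_1$,*
$$\Gamma(\nu):=\mathcal V(F;a,Y)\le C_1\Big(\|\operatorname{Cov}_\nu(F,X)\|_F^2+\operatorname{Var}_\nu|X|^2+\kappa+\kappa^{-2}b(\nu)\Big).$$

*Proof.* We have $|F|\le2$, so $\Gamma\le4$. Let $m=\mathbb E_\nu X$. If $|m|^2=\iint\langle x,x'\rangle\,d\nu\,d\nu>2\varepsilon$, close pairs have probability at least $\varepsilon/(1+\varepsilon)$. Then $b(\nu)\ge\varepsilon/4$, and the claim holds. So assume $|m|^2\le2\varepsilon$.

*Normalization.* Define
$$\sigma^2=\mathbb E_\nu|X-m|^2+\tau^2,\qquad u=\frac{x-m}\sigma,\qquad w=1-|u|^2-\frac{\tau^2}{\sigma^2}.$$
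Define $u',w'$ from $x'$ in the same way, and let $R=\langle u,u'\rangle$. Both $u$ and $w$ have mean zero, and
$$\sigma^2w=2\langle m,x-m\rangle-\big(|x|^2-\mathbb E_\nu|X|^2\big). \tag{3}$$
Since $\sigma^2\in[1-3\varepsilon,1+2\varepsilon]$ and $|m|\le0.045$, we have $|w|\le0.1$ and $|R|\le1.1$. If the pair is not close, then also $R\le0.1$.

Let $\bar F=F-\mathbb E_\nu F$, and set
$$p(y)=\int\varphi_{\tau/\sigma}(y-\langle a,u\rangle)\,d\nu,\qquad q(y)=\int\bar F\,\varphi_{\tau/\sigma}(y-\langle a,u\rangle)\,d\nu .$$
Given $a$, the variable $\tilde Y=(Y-\langle a,m\rangle)/\sigma$ has density $p$. By Bayes' rule, $\Gamma=\mathbb E_a\int|q|^2/p$. Also $|q|\le4p$.

*Replacing the denominator.* Let $\omega=1/\max\{\varphi,\kappa^2\}$. We claim that, pointwise,
$$\frac{|q|^2}p\le16p\,\mathbf 1_{\varphi<\kappa^2}+2|q|^2\omega+32\frac{(p-\varphi)^2}\varphi\mathbf 1_{\varphi\ge\kappa^2}.$$
The first term suffices where $\varphi<\kappa^2$. Elsewhere, the second suffices if $p\ge\varphi/2$. If $p<\varphi/2$, the third suffices, because $(p-\varphi)^2/\varphi\ge p/2$.

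Put $\delta=\int_{\varphi<\kappa^2}p$. Expanding the square gives $\int_{\varphi\ge\kappa^2}(p-\varphi)^2/\varphi\le\int p^2\omega-1+2\delta$. Given $X$, the variable $\tilde Y$ is centered Gaussian with variance at most $1.1$. Hence Markov's inequality gives $\mathbb E_a\delta\le\kappa\,\mathbb E\varphi(\tilde Y)^{-1/2}\le C\kappa$.

Let $K(x,x')$ be the integral in Fact 3 for $u,u'$, noise level $\tau/\sigma$ and weight $\omega$. Let
$$g(x,x')=2\langle\bar F(x),\bar F(x')\rangle+32\in[0,64].$$
Writing $|q|^2$ and $p^2$ as double integrals and using $\iint g\,d\nu\,d\nu=32$, we obtain
$$\Gamma\le\iint g\,(K-1)\,d\nu\,d\nu+C\kappa. \tag{4}$$

*Bounding the kernel.* In the notation of Fact 3, $D^2(1-\zeta^2)=(1-R)^2-ww'$. For a pair that is not close, this is at least $0.8$. Using $\omega\le1/\varphi$ and Taylor's theorem on $R\in[-1.1,0.1]$, $|ww'|\le0.01$, we get
$$K\le\big((1-R)^2-ww'\big)^{-1/2}\le1+R+\tfrac12ww'+C(R^2+w^2w'^2).$$
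For a close pair, $\omega\le\kappa^{-2}$ gives $K\le\kappa^{-2}/|x-x'|$. Taking $C\ge1$ makes the polynomial above nonnegative for all pairs. Therefore, for all pairs,
$$K-1\le R+\tfrac12ww'+C(R^2+w^2w'^2)+\kappa^{-2}\frac{\mathbf 1\{\text{close}\}}{|x-x'|}.$$
Since $g\ge0$, we can insert this into (4). As $u$ and $w$ are centered,
$$\Gamma\le2\|\mathbb E_\nu\bar Fu^\top\|_F^2+|\mathbb E_\nu\bar Fw|^2+C\|\mathbb E_\nu uu^\top\|_F^2+C(\mathbb E_\nu w^2)^2+64\kappa^{-2}b(\nu)+C\kappa.$$

*Collecting terms.* Write $G=\|\operatorname{Cov}_\nu(F,X)\|_F$. Because $x$ is a component of $F$, we have $\|\operatorname{Cov}_\nu X\|_F\le G$. The first and third terms are thus at most $CG^2$. By (3),
$$|\mathbb E_\nu\bar Fw|\le CG+C\big(\operatorname{Var}_\nu|X|^2\big)^{1/2},\qquad \mathbb E_\nu w^2\le CG+C\operatorname{Var}_\nu|X|^2.$$
Since $\operatorname{Var}_\nu|X|^2\le1$, the lemma follows. □

### A.4 Exchanging the rows for a Gaussian channel

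Let $P_S$ be $P$ conditioned on the set $S$ of Lemma A.1, and let $F(x)=(\eta(x),x\mathbf 1_S(x))$. Until Step 3, take $X\sim P_S$. Fix $0<\tau^2\le\varepsilon$, let $a_i$ be the rows of $A$, and put
$$Y_i=\langle a_i,X\rangle+\tau Z_i,\qquad O_{j,s}=\big((a_i,Y_i)_{i\le j},V_s\big),\qquad L_j(s)=\mathcal V(F;O_{j,s}).$$
Let $\nu_{j,s}$ be the posterior of $X$ given $O_{j,s}$. Set $T=2C_1k$, and choose $c_1$ so that $\kappa k\le c_1$ implies $2T+k\log3\le c_0/(8\kappa)$.

**Step 1: close pairs remain rare.** Fix $j<k$ and $0\le s\le T$. Let $Q$ be the reference law under which $a_i\sim\mathcal N(0,I)$, $Y_i\sim\mathcal N(0,4)$ and $V_s\sim\mathcal N(0,sI)$ are independent. Given $X=x$, the observation has likelihood ratio
$$\lambda_x=e^{\langle x,V_s\rangle-s|x|^2/2}\prod_{i\le j}\frac{\varphi_\tau(Y_i-\langle a_i,x\rangle)}{\varphi_2(Y_i)}.$$
Let $\bar\lambda=\int\lambda_x\,dP_S(x)$. The observation has law $\bar\lambda\,dQ$, so $\Pr[\bar\lambda<\kappa]\le\kappa$. The posterior is $(\lambda_x/\bar\lambda)\,dP_S(x)$.

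For $x,x'\in S$, Fact 3 gives
$$\mathbb E_Q[\lambda_x\lambda_{x'}]\le e^{s\langle x,x'\rangle}\big(3/|x-x'|\big)^j.$$
We now use $|x-x'|\le3$, followed by Cauchy–Schwarz, (2) and Lemma A.1:
$$\begin{aligned}
\mathbb E\big[b(\nu_{j,s})\mathbf 1_{\bar\lambda\ge\kappa}\big]
&\le\frac1\kappa\iint\frac{\mathbf 1\{\text{close}\}}{|x-x'|}\,\mathbb E_Q[\lambda_x\lambda_{x'}]\,dP_S\,dP_S\\
&\le\frac{4e^{2T}3^k}\kappa\iint_{S\times S}\frac{\mathbf 1\{\text{close}\}}{|x-x'|^k}\,dP\,dP\\
&\le\frac{4e^{2T}3^k}\kappa\,e^{(c_*-c_0)/(2\kappa)}\le\frac4\kappa e^{-c_0/(4\kappa)}\le C\kappa^3 .
\end{aligned}$$

**Step 2: the exchange.** Orthogonality of martingale increments gives $L_{j+1}(s)-L_j(s)=\mathbb E\Gamma(\nu_{j,s})$. Apply Lemma A.2 on $\{\bar\lambda\ge\kappa\}$, and use $\Gamma\le4$ elsewhere. We also have
$$\mathbb E\operatorname{Var}_{\nu_{j,s}}|X|^2\le\int(|x|^2-1)^2dP_S\le8\kappa.$$
With Step 1 and Fact 2, this yields an absolute constant $C_2$ such that
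$$L_{j+1}(s)\le L_j(s)+C_1L_j'(s)+C_2\kappa\qquad\text{for a.e. }s\in[0,T]. \tag{5}$$

Extend each $L_j$ by zero to $s<0$. Let $E_1,\dots,E_k$ be independent exponential variables of mean $C_1$. For $0\le s\le T$, inequality (5) and $L_j(0)\ge0$ give
$$\begin{aligned}
\mathbb EL_{j+1}(s-E_{j+1})&=\int_0^s\frac{e^{-(s-z)/C_1}}{C_1}L_{j+1}(z)\,dz\\
&\le\int_0^s\frac d{dz}\Big[e^{-(s-z)/C_1}L_j(z)\Big]dz+C_2\kappa\le L_j(s)+C_2\kappa .
\end{aligned}$$
The resulting inequality is trivial for $s<0$. Iterating it gives
$$\mathbb EL_k(T-E_1-\dots-E_k)\le L_0(T)+C_2k\kappa.$$
By Markov's inequality, the argument of $L_k$ is nonnegative with probability at least $1/2$. Since $L_k$ is nonnegative and nondecreasing,
$$L_k(0)\le2L_0(T)+2C_2k\kappa. \tag{6}$$

**Step 3: removing the conditioning and the auxiliary noise.** For any observation channel,
$$\mathcal V(F;O)=\inf_{|z|\le2}\mathbb E|F-z|^2-\inf_{|g|\le2}\mathbb E|F-g(O)|^2.$$
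Both integrands lie in $[0,16]$. Switching between the priors $P$ and $P_S$ therefore changes $\mathcal V$ by at most $32P(S^c)\le C\kappa$.

Fact 1 now gives $L_0(T)\le4\kappa T+C\kappa$. By (6), under the original prior $P$,
$$\mathcal V(\eta;A,Y_1,\dots,Y_k)\le L_k(0)+C\kappa\le C\kappa k,$$
uniformly in $\tau$.

Finally, bounded continuous functions of $(A,AX)$ are dense in $L^2$. The squared prediction error of each such function, evaluated on the noisy observation, converges to its noiseless value as $\tau\to0$. Hence
$$\mathcal V(\eta;A,AX)\le\liminf_{\tau\to0}\mathcal V(\eta;A,Y_1,\dots,Y_k)\le C\kappa k.\qquad\square$$

## B Proofs for Theorem 5.2 and Corollary 5.1

We first record an energy estimate. Suppose $\xi$ has property 2 of Definition 3.2, $\xi'$ is an independent copy, and $\Pi_0$ is an orthogonal projection of rank $m\ge4k$. A ball of radius $\sqrt m$ in $\mathbb R^m$ has volume at most $5^m$. Therefore $N=\sqrt m/(5\Lambda|\Pi_0(\xi-\xi')|)$ satisfies $\Pr[N>z]\le z^{-m}$. It follows that $\mathbb EN^{2k}\le m/(m-2k)\le2$, that is,
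$$\mathbb E\Big(\frac m{|\Pi_0(\xi-\xi')|^2}\Big)^k\le2(5\Lambda)^{2k}. \tag{7}$$

**Proof for Theorem 5.2**

*Lower bound.* For a unit vector $e$, let $\zeta=\langle e,\xi\rangle$. The Poincaré inequality gives $\mathbb E\zeta^4\le1+4\psi^2\le5\psi^2$. Hölder's inequality then gives $\mathbb E|\zeta|\ge(\mathbb E\zeta^4)^{-1/2}\ge1/(\sqrt5\psi)$.

The set $\{\mathbb E[f(\xi)\xi]:0\le f\le1\}$ is convex, and it is compact by weak-* compactness. Its support function at $e$ is $\mathbb E|\zeta|/2$. It therefore contains the ball of radius $1/(\sqrt{20}\psi)$.

Let $e$ be a top eigenvector of $\mathbb E\Pi$. Choose $f$ with $\mathbb E[f\xi]=e/(\sqrt{20}\psi)$, and take $\eta=(1-f,f)$ on two labels. Given $W$, observing $WX$ is equivalent to observing $\Pi\xi$. Its coordinates in an orthonormal basis of the range of $\Pi$ are centered and orthonormal in $L^2$. Bessel's inequality gives
$$\mathcal U(W)\ge2\,\mathbb E\big|\Pi\,\mathbb E[f\xi]\big|^2=\|\mathbb E\Pi\|/(10\psi^2).$$

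*Upper bound.* We use the dual Bochner method (Cordero-Erausquin et al., 2004). For $f\in C_c^\infty$, let
$$\mathcal D_\Pi f=\operatorname{Tr}(\Pi\nabla^2f)-\langle\nabla H,\Pi\nabla f\rangle.$$
For fixed $\Pi$, integration by parts gives $\mathbb E[\mathcal D_{I-\Pi}f\mid\Pi\xi]=0$ and
$$\mathbb E(\mathcal D_\Pi f)^2=\mathbb E\|\Pi\nabla^2f\,\Pi\|_F^2+\mathbb E\langle\nabla^2H\,\Pi\nabla f,\Pi\nabla f\rangle. \tag{8}$$
Put $g=\mathcal D_If$. From $\mathbb E|\nabla f|^2=-\mathbb E[fg]$ and the Poincaré inequality, $\mathbb E|\nabla f|^2\le\psi^2\mathbb Eg^2$. Equation (8) with $\Pi=I$ then gives $\mathbb E\|\nabla^2f\|_F^2\le(1+\beta\psi^2)\mathbb Eg^2$. Averaging (8) over $\Pi$ yields
$$\begin{aligned}
\mathbb E\big(\mathbb E[g\mid\Pi,\Pi\xi]\big)^2\le\mathbb E(\mathcal D_\Pi f)^2&\le\|\mathbb E\Pi\|\big(\mathbb E\|\nabla^2f\|_F^2+\beta\,\mathbb E|\nabla f|^2\big)\\
&\le\|\mathbb E\Pi\|(1+2\beta\psi^2)\,\mathbb Eg^2.
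\end{aligned}$$
The operator $\mathcal D_I$ is essentially self-adjoint on $C_c^\infty$, and its kernel consists of the constants (Bakry et al., 2014, Section 3.2). So such functions $g$ are dense among centered $L^2$ functions. Apply the bound to each coordinate of $\eta-\mathbb E\eta$ and sum. □

**Proof for Corollary 5.1**

The vector $\Phi(X)$ has Poincaré constant at most $C$, and $v\le d$. Since $\Phi$ is injective, $\eta(X)$ is a function of $\Phi(X)$. If $n\log(2D)\le cv$, then (7) with $\Pi_0=I$ bounds the energy in (2), for $n$ rows, by $2(CD)^{2n}$. So Theorem 4.2 applies. Otherwise we use $\mathcal U\le1$. Thus for every $n$, a Gaussian projection of $\Phi(X)$ with $n$ rows has non-uniformity at most $\vartheta n$, where $\vartheta=C\log(2D)/v$.

We now simulate the perturbed head from such a projection. Rescale so that $\sigma=1$, and assume $W_*\ne0$. Let the $j\le k$ columns of $Q$ be an orthonormal basis of the row space of $W_*$, and let $\Pi_0=I-QQ^\top$. Then
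$$W_*+A=HQ^\top+A\Pi_0,\qquad H=(W_*+A)Q,$$
and $H$ is independent of $A\Pi_0$.

Fix $H$. Let $A'$ be an independent standard Gaussian matrix with $n=\lceil C(k+\|H\|^2)\rceil\ge2k$ rows, and put $G=A'Q$. The least singular value of $G$ is below $\sqrt n-\sqrt j-z$ with probability at most $e^{-z^2/2}$ (Davidson & Szarek, 2001). So it exceeds $\|H\|$ with probability at least $1/2$.

On this event, $U_0=H(G^\top G)^{-1}G^\top$ has norm at most $1$. Choose, as a function of $G$, a $k\times n$ matrix $N$ with orthonormal rows and $NG=0$. Set
$$U=U_0+(I-U_0U_0^\top)^{1/2}N.$$
Then $UU^\top=I$ and $UG=H$. Hence, given $G$, the matrix $UA'$ has the law of $HQ^\top+A\Pi_0$.

The observation $UA'\Phi(X)$ is a function of $(A',A'\Phi(X))$, so it explains no more variance. The non-uniformity given $H$ is therefore at most $2\vartheta n$. Average over $H$, using $\mathbb E\|H\|^2\le2\|W_*\|^2+Ck$. □

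## C Proofs for Proposition 4.1 and Theorem 3.3

**Proof for Proposition 4.1**

The flow is $\dot W_t=2W_tM-2W_tW_t^\top W_t$. It exists for all time because (1) is coercive. Let $R_t$ solve $\dot R_t=-2W_tW_t^\top R_t$ with $R_0=I$. As the fundamental solution of a linear equation, $R_t$ is invertible. Both $W_t$ and $R_tW_0e^{2tM}$ solve the linear equation $\dot Y=2YM-2W_tW_t^\top Y$ with initial value $W_0$. Hence they coincide. □

**Proof for Theorem 3.3**

By Proposition 4.1, we may replace $W_t$ by $Ae^{2tM}$ with $A$ standard Gaussian. Let $X_t=e^{2tM}X$, $v=\operatorname{Tr}\Sigma_t$ and $B=\Sigma^{1/2}e^{4tM}\Sigma^{1/2}$. The matrices $B$ and $\Sigma_t$ have the same eigenvalues.

*Upper bound.* The vector $X_t$ has Poincaré constant $C_P=\psi^2\|\Sigma_t\|$, so $v/C_P=r_t/\psi^2$. We may assume $k\psi^2\log(2\Lambda)\le cr_t$ for a small $c$, since otherwise $\mathcal U\le1$ suffices. Then $m=\lfloor r_t\rfloor\ge4k$.

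The matrix $mB/v$ has trace $m$ and eigenvalues in $[0,1]$. It is therefore a convex combination of orthogonal projections of rank $m$. Since $|X_t-X_t'|^2=(\xi-\xi')^\top B(\xi-\xi')$, convexity of $z\mapsto z^{-k}$ and (7) give
$$\mathbb E\Big(\frac v{|X_t-X_t'|^2}\Big)^k\le2(5\Lambda)^{2k}\le e^{c_*r_t/\psi^2}.$$
Theorem 4.2 yields $\mathcal U(W_t)\le C\psi^2k/r_t$.

*Lower bound.* The projection $\Pi$ has the same law as the projection onto the row space of $AB^{1/2}$. Let $e$ be a top unit eigenvector of $B$, with eigenvalue $\lambda$. Put $z=Ae$ and $w=B^{1/2}A^\top z$. Then $w$ lies in that row space, and
$$\langle w,e\rangle=\sqrt\lambda\,|z|^2,\qquad\mathbb E\big[|w|^2\mid z\big]=\lambda|z|^4+(v-\lambda)|z|^2.$$
By Jensen's inequality conditionally on $z$,
$$\|\mathbb E\Pi\|\ge\mathbb E\frac{\langle w,e\rangle^2}{|w|^2}\ge\mathbb E\frac{|z|^2}{|z|^2+r_t}\ge c\min\Big\{1,\frac k{r_t}\Big\}.$$
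The last step uses the Paley–Zygmund bound $\Pr[|z|^2\ge k/2]\ge1/12$. Theorem 5.2 completes the proof. □

## D Proof for Theorem 6.1

Let $e$ be a top unit eigenvector of $M$, with eigenvalue $\lambda_1$. By Weyl's inequality, $\lambda_1\ge3|\mu|^2/4$ and all other eigenvalues are at most $|\mu|^2/4$. Hence $r_t\to1$, and by continuity there is a time with $r_t=k/\theta$.

Also $\lambda_1\le\langle e,\mu\rangle^2+|\mu|^2/4$, so $\langle e,\mu\rangle^2\ge|\mu|^2/2$. With $\mu_t=e^{2tM}\mu$, it follows that
$$\frac{|\mu_t|^2}{\|\Sigma_t\|}\ge\frac{e^{4t\lambda_1}|\mu|^2/2}{e^{4t\lambda_1}\|\Sigma\|}=\frac\gamma2 .$$

**Part (i).** The first claim is Theorem 3.3. The ratio $J$ is unchanged by invertible maps of the representation, so we again use $Ae^{2tM}$. Take $u=A\mu_t/|\mu_t|$ and $w=A^\top u$. Then
$$\langle w,\mu_t\rangle=|u|^2|\mu_t|,\qquad\mathbb E[w^\top\Sigma_tw\mid u]\le|u|^4\|\Sigma_t\|+|u|^2\operatorname{Tr}\Sigma_t.$$
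Since $\mathbb E|u|^{-2}=1/(k-2)$,
$$\mathbb E\frac1{J(W_t)}\le\frac2\gamma\Big(1+\frac{r_t}{k-2}\Big)\le\frac8{\theta\gamma}.$$

**Part (ii).** Let $O=(W_t,W_tx)$ and let $\tilde y$ be the noisy label. Put $f=\mathbb E[\tilde y\mid O]$ and $m_y=\mathbb E[\tilde y\mid y]$, so that $ym_y\ge1-2\rho$.

By part (i) and Chebyshev's inequality, some classifier $\hat y(O)$ has clean error at most $8/(\theta\gamma)$. Therefore
$$\mathbb E\big(\mathbb E[m_y\mid O]-m_y\big)^2\le\mathbb E(m_{\hat y}-m_y)^2\le32/(\theta\gamma).$$
By Jensen's inequality and the uniformity bound in part (i),
$$\mathbb E\big(f-\mathbb E[m_y\mid O]\big)^2\le\mathbb E\big(\mathbb E[\tilde y\mid O,y]-m_y\big)^2\le2C'\theta .$$
Enlarging $C'$, we get $\mathbb E(f-m_y)^2\le C'\big(\theta+1/(\theta\gamma)\big)$.

On the event $|f-m_y|<(1-2\rho)/2$, we have $\operatorname{sign}f=y$ and $|f|\ge(1-2\rho)/2$. Since $\Delta=\mathbb E\big[|f|\,\mathbf 1\{h\ne\operatorname{sign}f\}\big]$, errors of $h$ on this event have probability at most $2\Delta/(1-2\rho)$. By Markov's inequality, the complementary event has probability at most $4\,\mathbb E(f-m_y)^2/(1-2\rho)^2$. Adding the two bounds proves (ii).

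**Converse.** We have $J(W)=|\Pi\Sigma^{-1/2}\mu|^2$, so $\mathbb EJ(W)\le\|\mathbb E\Pi\|\,\mu^\top\Sigma^{-1}\mu$. The lower bound of Theorem 5.2 gives the claim. □
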